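# On the Heteroskedasticity Consistency of Kernel Spectral Estimation with a Local-to-Zero Cross-Validated Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-to-zero cross-validated log likelihood $\mathrm{CVLL}_c$ is meant to select the bandwidth of a heteroskedasticity and autocorrelation consistent (HAC) standard error, but its theory assumes a constant variance. We ask whether the resulting standard error is in fact heteroskedasticity consistent. Let $v$ be the variance profile of the innovations, scaled to have integral one. For Parzen's window, with truncation points allowed up to a small fixed fraction of the sample size, the answer is yes if and only if $\int v^2\le 420/269$. This holds for every $0<c<1$. Doubling the standard deviation over one fifth of the sample is enough to cross the threshold. We also give a correction computed from the squared observations. For $4/5<c<1$ it selects an asymptotically optimal bandwidth under any pattern of variances bounded away from zero and infinity.

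---

Leaving out one periodogram ordinate is a valid form of cross-validation when the ordinates are nearly uncorrelated. A variance that changes over time makes neighboring ordinates positively correlated, so an estimate that concentrates on the nearest neighbors appears to predict better than it does. We determine when this effect destroys the consistency of the cross-validated HAC estimator, and show how to remove it.

Suppose that we observe
$$X_t=\mu+\sum_{j=0}^\infty\beta_j\sigma_{t-j}\epsilon_{t-j},\qquad t=1,\dots,n,$$
where the $\epsilon_t$ are iid with mean zero, variance one and finite moments of all orders. They need not have a density. The numbers $\sigma_t$ may depend on $n$ and satisfy
$$0<\underline\sigma\le\sigma_t\le\overline\sigma<\infty,\qquad \frac1n\sum_{t=1}^n\sigma_t^2=1. \tag{0.1}$$
The second condition only fixes the scale. Put $\gamma_r=\sum_j\beta_j\beta_{j+|r|}$, $\beta(\omega)=\sum_j\beta_je^{-ij\omega}$ and $f=|\beta|^2/2\pi$. We assume that $\sum j^{1/2}|\beta_j|<\infty$, $\sum r^2|\gamma_r|<\infty$ and $f>0$. Then $n\operatorname{var}(\bar X)\to2\pi f(0)$, whatever the $\sigma_t$.

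Let $\omega_j=2\pi j/n$, $f_j=f(\omega_j)$ and $I_j=(2\pi n)^{-1}|\sum_tX_te^{-i\omega_jt}|^2$. Parzen's lag window $k(x)$ equals $1-6x^2(1-|x|)$ for $|x|\le1/2$ and $2(1-|x|)_+^3$ otherwise. It has
$$\kappa_1=\int k=\frac34,\qquad \kappa=\int k^2=\frac{151}{280},\qquad W(y)=\int k(x)e^{-2\pi ixy}dx=\frac34\Big(\frac{\sin(\pi y/2)}{\pi y/2}\Big)^4 .$$
For an integer truncation point $1\le m\le n$, set $w_h=w_h(m)=n^{-1}\sum_rk(r/m)e^{ir\omega_h}$. The periodogram average at zero frequency and the leave-one-out estimate at $\omega_j$ are
$$\hat f_m(0)=\sum_{l=1}^{n-1}w_lI_l,\qquad \hat f^m_{(j)}=\sum_{\substack{1\le l\le n-1\\ l\ne j,\,n-j}}w_{j-l}I_l .$$

Cross-validation of Whittle's likelihood is due to Beltrao and Bloomfield (1987); see also Hurvich (1985). Robinson (1991) proved that it selects the globally optimal bandwidth for stationary linear processes. Xu and Hurvich (2026) localized frequency domain cross-validation for use in HAC estimation. With $N=\lfloor n^c\rfloor$ and $0<c<1$, the local likelihood criterion is
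$$\mathrm{CVLL}_c(m)=\frac1N\sum_{j=1}^N\Big\{\log\hat f^m_{(j)}+\frac{I_j}{\hat f^m_{(j)}}\Big\},$$
taken to be $+\infty$ if one of the estimates vanishes. It has the same minimizers as
$$\Delta(m)=\mathrm{CVLL}_c(m)-\frac1N\sum_{j=1}^N\{\log f_j+I_j/f_j\}.$$

Hsieh and Hurvich (2026) expanded $\Delta$ in a Taylor series for $\sigma_t\equiv1$. For $c>4/5$ and $m=\tau n^{1/5}$, they showed that $n^{4/5}$ times the expectation of the quadratic term tends to $\frac12(\kappa\tau+B^2\tau^{-4})$, where $B=6\sum r^2\gamma_r/\sum\gamma_r$. They expected the linear term to be negligible. It is negligible under constant variance, but we shall see that under heteroskedasticity it can outweigh the quadratic term.

Parts of the mechanism are known in other settings. Dwivedi and Subba Rao (2011) used correlation between neighboring Fourier transforms to test stationarity. Altman (1990), Hart (1991) and Chu and Marron (1991) showed that positively correlated errors make cross-validation undersmooth in kernel regression. The coefficient $\lambda$ below is the analogue of the leading coefficient in that problem. Cavaliere, Phillips, Smeekes and Taylor (2015) found that standard lag selection criteria overfit under nonstationary volatility. We know of no earlier limit theory for the CVLL bandwidth under heteroskedasticity.

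Let $\hat m$ minimize $\mathrm{CVLL}_c$ over $\mathcal M_n=\{\ell_n,\dots,M_n\}$, where
$$\ell_n\to\infty,\qquad \ell_n/n^{1/5}\to0,\qquad M_n/n^{1/5}\to\infty,\qquad M_n\le n .$$
The studentized mean is $t_n=\sqrt n(\bar X-\mu)/\{2\pi\hat f_{\hat m}(0)\}^{1/2}$. We say that the variances have *profile* $v$ if $v_n(u)=\sigma^2_{\lceil nu\rceil}$ converges to $v$ in $L^2(0,1)$. This covers breaks and trends in the variance. Define
$$R=\int_0^1v^2,\qquad \lambda=R\kappa-2(R-1)\kappa_1=\frac{420-269R}{280}.$$

**Theorem 0.1.** *Let the variances have profile $v$, and let $0<c<1$.*

*(a) If $R\le420/269$, there is a $b_0=b_0(v)>0$ such that, whenever $M_n\le b_0n$, we have $\hat f_{\hat m}(0)\to_pf(0)$ and $t_n\Rightarrow N(0,1)$.*

*(b) If $R>420/269$ and $\liminf M_n/n>0$, then $\mathbb P(\hat m\ge\delta n)\to1$ for some $\delta>0$. Moreover,*
$$\liminf_n\mathbb P\{\hat f_{\hat m}(0)<xf(0)\}>0\quad\text{for every }x>0,$$
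$$\liminf_n\mathbb P(|t_n|>x)\ge e^{-x}\quad\text{for all large }x.$$

*(c) Let $c>4/5$, $B\ne0$ and $M_n=o(n)$. If $R<420/269$, then $\hat m/n^{1/5}\to_p(4B^2/\lambda)^{1/5}$. If $R>420/269$, then $\hat m/M_n\to_p1$.*

Thus, above the threshold, the estimator is inconsistent and the usual test over-rejects at all small nominal levels. A cap $M_n=o(n)$ restores consistency, by Lemma 0.6, but in the setting of (c) the criterion then just returns the cap. We do not know whether one can always take $b_0=1$ in (a).

If the largest standard deviation is at most $s$ times the smallest, Kantorovich's inequality gives $R\le(s+1/s)^2/4$. Every profile with $s\le1.998$ therefore falls under (a). Doubling the standard deviation over one fifth of the sample gives $R=25/16$, just above the threshold. Tripling it at mid-sample gives $R=1.64$.

**Proof.** Here and below we take $\mu=0$. By Lemmas 0.9 and 0.10, there is a continuous function $\Phi$ on $[0,1]$, depending only on $v$, such that $\Phi(0)=0$ and
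$$\max_{\ell_n\le m\le n}|\Delta(m)-\Phi(m/n)|\to_p0. \tag{0.2}$$
For all small $b>0$, $\Phi(b)$ is positive if $\lambda\ge0$ and negative if $\lambda<0$.

(a) Choose $b_0$ so that $\Phi>0$ on $(0,b_0]$. Since $\Delta(\ell_n)\to_p0$, Eq.(0.2) gives $\hat m/n\to_p0$. Consistency follows from Lemma 0.6. The limit of $t_n$ then follows from Eq.(0.10) at frequency zero and Lindeberg's theorem.

(b) Choose $b_1<\liminf M_n/n$ with $\Phi(b_1)<0$, and then $\delta>0$ with $\Phi>\Phi(b_1)/2$ on $[0,\delta]$. Eq.(0.2) gives $\mathbb P(\hat m\ge\delta n)\to1$. By Eq.(0.4), simultaneously for all $m\ge\delta n$,
$$\hat f_m(0)/f(0)\le CY_n,\qquad Y_n=\sum_{1\le l\le n/2}l^{-4}I_l/f_l .$$
Let $G_l=\int_0^1e^{-2\pi ilu}\sqrt{v(u)}\,d\mathcal B(u)$, where $\mathcal B$ is real Brownian motion. By Eq.(0.10), Lindeberg's theorem and the summability of $l^{-4}$,
$$(I_0/f_0,\;Y_n)\Rightarrow(G_0^2,\;Y),\qquad Y=\sum_{l\ge1}l^{-4}|G_l|^2 .$$

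For every $L$, the covariance matrix of $(G_0,\operatorname{Re}G_1,\operatorname{Im}G_1,\dots,\operatorname{Im}G_L)$ has its eigenvalues in $[\underline\sigma^2/2,\overline\sigma^2]$. Its density is therefore at least $C^{-L}$ on the ball of radius 3. Hence the event
$$1<G_0<2,\qquad |G_l|<L^{-3/2}\quad(1\le l\le L)$$
has probability at least $(CL^3)^{-L}$. By the same eigenvalue bounds, the regression coefficients of any later $G_l$ on this vector have bounded Euclidean norm. So on this event $\mathbb E(|G_l|^2\mid G_0,\dots,G_L)\le C$ for $l>L$, and $\mathbb E(Y\mid G_0,\dots,G_L)\le CL^{-3}$.

Markov's inequality and the portmanteau theorem now give
$$\liminf_n\mathbb P\{I_0/f_0>1,\ \hat f_{\hat m}(0)/f(0)<C'L^{-3}\}\ge\tfrac12(CL^3)^{-L},$$
with $C,C'$ independent of $L$. This proves the first bound. On this event $t_n^2>L^3/C'$. Taking $L=\lceil(C'x^2)^{1/3}\rceil$ proves the second bound, since $L\log L=o(x)$.

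(c) Put $z_t=\sigma_t^2-1$ and
$$H_m=\frac1{n^2}\sum_{s,t=1}^nk\Big(\frac{s-t}m\Big)z_sz_t,\qquad V_m=\frac1n\sum_rk^2\Big(\frac rm\Big)+\frac1{n^2}\sum_{s,t=1}^nk^2\Big(\frac{s-t}m\Big)z_sz_t. \tag{0.3}$$
By continuity of translation in $L^2$, $n^{-1}\sum_{t=1}^{n-r}z_tz_{t+r}\to R-1$ uniformly for $0\le r\le M_n$. Thus $nV_m/m\to R\kappa$ and $nH_m/m\to(R-1)\kappa_1$ uniformly on $\mathcal M_n$. Corollary 0.8 gives, uniformly on $\mathcal M_n$,
$$2\Delta(m)=\{\lambda+o_p(1)\}\,m/n+\{B^2+o_p(1)\}\,m^{-4}.$$

If $\lambda>0$, the claim follows because $\lambda\tau+B^2\tau^{-4}$ has the unique minimizer $(4B^2/\lambda)^{1/5}$ and diverges at $0$ and $\infty$. If $\lambda<0$, then with probability tending to one
$$\{\lambda+o_p(1)\}\hat m/n\le2\Delta(\hat m)\le2\Delta(M_n)=\{\lambda+o_p(1)\}M_n/n,$$
so $\hat m/M_n\to_p1$. ∎

The failure comes from $-H_m$, which is to first order the mean of the linear Taylor term. This quantity can be estimated without estimating the variance function. Let $\hat\gamma_0=n^{-1}\sum_t(X_t-\bar X)^2$, and define $\hat H_m$ and $\hat V_m$ by Eq.(0.3) with $z_t$ replaced by
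$$\hat z_t=(X_t-\bar X)^2/\hat\gamma_0-1 .$$
Let $\tilde m$ minimize over $\mathcal M_n$ the corrected criterion
$$\mathrm{CVLL}_c(m)+\hat H_m+\tfrac12\hat V_m .$$
The term $\hat H_m$ is an estimated covariance penalty in the spirit of Takeuchi (1976). The term $\hat V_m/2$ accounts for the classical doubling of the variance of a spectral estimate at zero frequency. Neither has a tuning constant. Write $\mathrm{MSE}(m)$ for the deterministic function $\mathbb E\{\hat f_m(0)/f(0)-1\}^2$.

**Theorem 0.2.** *Let $4/5<c<1$, $B\neq0$ and $M_n=o(n)$. For every array of variances satisfying Eq.(0.1),*
$$\frac{\mathrm{MSE}(\tilde m)}{\min_{m\in\mathcal M_n}\mathrm{MSE}(m)}\to_p1,\qquad \hat f_{\tilde m}(0)-f(0)=O_p(n^{-2/5}).$$

No profile is assumed here, so the variance may fluctuate on any time scale.

In the remaining proofs we write
$$b=m/n,\qquad \alpha=b+m^{-4},$$
so that $n^{-4/5}\le\alpha\le2$. The notation $A=O_*(a)$ means that $\|A\|_q\le C_qa$ for every finite $q$, uniformly over large $n$, over $1\le m\le n$ and over all other indices. The maximum of at most $n^2$ variables that are $O_*(1)$ is $O_*(n^\varepsilon)$ for every $\varepsilon>0$.

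**Proof.** Both $k$ and $k^2$ are positive definite functions. For either choice $k_\circ$,
$$\|x\|_{(m)}^2=n^{-2}\sum_{s,t=1}^nk_\circ\{(s-t)/m\}\,x_sx_t$$
defines a seminorm. It is at most $n^{-1/2}|x|$, where $|x|$ is the Euclidean norm, and $\|z\|_{(m)}\le Cb^{1/2}$. In particular $V_m\asymp b$. Decompose
$$\hat z_t-z_t=\frac{X_t^2-\mathbb EX_t^2}{\gamma_0}+\sum_j\frac{\beta_j^2}{\gamma_0}(\sigma_{t-j}^2-\sigma_t^2)+\Big\{\frac{(X_t-\bar X)^2}{\hat\gamma_0}-\frac{X_t^2}{\gamma_0}\Big\}.$$

For the first term,
$$\operatorname{cov}(X_s^2,X_t^2)=2\operatorname{cov}(X_s,X_t)^2+(\mathbb E\epsilon_0^4-3)\sum_i\beta_{s-i}^2\beta_{t-i}^2\sigma_i^4$$
is absolutely summable in $t$, uniformly in $s$. The squared seminorm of this term therefore has mean $O(1/n)$. It is a sum of squares of quadratic polynomials in the $\epsilon_t$, so Lemma 0.4(i) and Minkowski's inequality show that it is $O_*(1/n)$.

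For the second term, the sequence $t\mapsto k_\circ\{(s-t)/m\}1_{\{1\le t\le n\}}$ has total variation at most 2. Its inner product with $\sigma^2_{t-j}-\sigma_t^2$ is thus $O(j)$. The seminorm of the second term is consequently at most $C\sum_j\beta_j^2(j/n)^{1/2}=O(n^{-1/2})$.

Finally, $\bar X=O_p(n^{-1/2})$. The covariance bound and $\sum j\beta_j^2<\infty$ give $\hat\gamma_0=\gamma_0+O_p(n^{-1/2})$. So the third term has Euclidean norm $O_p(1)$.

It follows that $\max_m\|\hat z-z\|_{(m)}=o_p(n^{-2/5})$. Hence $\hat H_m-H_m$ and $\hat V_m-V_m$ are uniformly $o_p(\alpha)$. By Corollary 0.8 and Lemma 0.6, uniformly on $\mathcal M_n$,
$$\Delta(m)+\hat H_m+\tfrac12\hat V_m=V_m+\tfrac12B^2m^{-4}+o_p(\alpha)=\tfrac12\mathrm{MSE}(m)\{1+o_p(1)\}.$$
This proves the first claim. Since $\mathrm{MSE}(m)\asymp\alpha$, it also shows that $\tilde m\asymp n^{1/5}$ with probability tending to one. The second claim then follows from Lemma 0.6. ∎

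We now prove the lemmas. Frequency indices are read modulo $n$, and for such an index $|h|$ denotes the distance to $n\mathbb Z$. For $0\le j\le N$, define
$$p_{jl}=w_{j-l}\frac{f_l}{f_j}1_{\{l\ne0,\pm j\}},\qquad g_j=\sum_lw_{j-l}\frac{f_l}{f_j}-1 .$$
Also put $\phi_h=n^{-1}\sum_{t=1}^n\sigma_t^2e^{-i\omega_ht}$ and $\rho_h=|\phi_h|^2$. Then $\rho_0=1$ and $\sum_h\rho_h=n^{-1}\sum_t\sigma_t^4\le C$.

**Lemma 0.3.** *The weights satisfy*
$$\sum_hw_h=1,\qquad bW(bh)\le w_h\le Cb(1+b|h|)^{-4}, \tag{0.4}$$
$$\sum_h(w_{h+s}-w_h)^2\le Cb^3s^2,\qquad \sum_h\{w_h(m+1)-w_h(m)\}^2\le\frac C{nm}, \tag{0.5}$$
$$w_{j-l}|f_l/f_j-1|\le Cn^{-1}(1+b|j-l|)^{-3},\qquad\sum_l(p_{jl}-w_{j-l})^2\le C(b^2+n^{-1}), \tag{0.6}$$
$$\sum_{h\ne0}w_h\rho_h=H_m+O(b^2),\qquad\sum_{h,h'}w_hw_{h'}\rho_{h-h'}=V_m+O(b^2). \tag{0.7}$$
*Furthermore $|g_j|\le Cm^{-2}$, and $m^2g_j\to-B$ uniformly for $0\le j\le N$ and $\ell_n\le m\le n$.*

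**Proof.** Poisson summation and Fourier inversion give
$$w_h=b\sum_{i\in\mathbb Z}W(bh+mi),\qquad \tilde k(r):=\sum_hw_he^{ir\omega_h}=\sum_{s\equiv r\ (\mathrm{mod}\ n)}k(s/m).$$
These imply Eq.(0.4). Eq.(0.5) follows from Parseval's formula and the Lipschitz continuity of $k$. Eq.(0.6) follows from Eq.(0.4) and the Lipschitz continuity of $f$.

For Eq.(0.7), note that $\sum_h\rho_he^{ir\omega_h}=1+n^{-1}\sum_tz_tz_{t+r}$, where $t+r$ is reduced to $\{1,\dots,n\}$. The products that wrap around contribute $O(|r|/n)$. Multiplying by $k(r/m)/n$, summing over $r$ and subtracting $w_0$ gives the first formula. Multiplying by $k^2(r/m)/n$ gives the second for $m\le n/2$. For $m>n/2$ it is trivial.

Finally, $2\pi f_jg_j=\sum_r\{\tilde k(r)-1\}\gamma_re^{-ir\omega_j}$, and $0\le1-\tilde k(r)\le1-k(r/m)\le6r^2/m^2$. For fixed $r$ and large $m$ we have $0\le\tilde k(r)-k(r/m)\le2(|r|/m)^3$, so $m^2\{1-\tilde k(r)\}\to6r^2$. Dominated convergence and $\omega_N\to0$ complete the proof. ∎

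Let $Z_l=n^{-1/2}\sum_{t=1}^n\sigma_t\epsilon_te^{-i\omega_lt}$, $\eta_l=|Z_l|^2$, $e_l=\eta_l-1$ and $\xi_l=I_l/f_l$. Then $\mathbb Ee_l=0$, $\mathbb EZ_j\bar Z_l=\phi_{j-l}$ and $\mathbb EZ_jZ_l=\phi_{j+l}$. The fourth cumulant is $O(1/n)$, so
$$\mathbb Ee_je_l=\rho_{j-l}+\rho_{j+l}+O(1/n). \tag{0.8}$$

We use the moment form of the Efron–Stein inequality (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2). If $F$ is a function of independent variables and $F^{(t)}$ is its value when the $t$th is replaced by an independent copy, then
$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big\{\sum_t(F^{(t)}-F)^2\Big\}^{1/2}\Big\|_q,\qquad q\ge2. \tag{0.9}$$

**Lemma 0.4.** *(i) A polynomial $Q$ of degree at most $d$ in the $\epsilon_t$ satisfies $\|Q\|_q\le C_{q,d}\|Q\|_2$. The same holds for $L^2$ limits of such polynomials.*

*(ii) For a deterministic real vector $a$, $\sum_la_le_l=O_*(|a|)$.*

*(iii) For a deterministic real matrix $\mathsf A$, $e'\mathsf Ae-\mathbb E\,e'\mathsf Ae=O_*(\|\mathsf A\|_F)$, where $\|\cdot\|_F$ is the Frobenius norm.*

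*(iv) We have*
$$n^{-1/2}\sum_tX_te^{-i\omega_lt}=\beta(\omega_l)Z_l+O_*(n^{-1/2}),\qquad \xi_l=\eta_l+O_*(n^{-1/2}). \tag{0.10}$$

**Proof.** (i) The martingale differences of $Q$ have the form $\sum_{1\le i\le d}\pi_i(\epsilon_t)Q_{ti}$. Here the $\pi_i$ are the orthonormal polynomials of $\epsilon_t$, and $Q_{ti}$ has degree below $d$ in the earlier variables. For $q\ge2$, the inequalities of Burkholder and Minkowski and induction on $d$ give
$$\|Q-\mathbb EQ\|_q^2\le C\sum_{t,i}\|Q_{ti}\|_q^2\le C\sum_{t,i}\|Q_{ti}\|_2^2=C\operatorname{var}Q .$$

(ii) The discrete Fourier transform is unitary, so $\sum a_l\eta_l=\epsilon'\mathsf M\epsilon$ with $\|\mathsf M\|_F\le C|a|$. Apply (i) and the elementary bound $\operatorname{var}(\epsilon'\mathsf M\epsilon)\le C\|\mathsf M\|_F^2$.

(iii) We may take $\mathsf A$ symmetric with $\|\mathsf A\|_F=1$. Resampling $\epsilon_t$ changes it by an amount $\delta_t$, and changes $e$ by $\delta_tu_t+\delta_t^2\sigma_t^2n^{-1}\mathbf 1$, where
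$$(u_t)_l=2\sigma_tn^{-1/2}\operatorname{Re}(\bar Z_le^{-i\omega_lt}).$$
For any real vector $a$, possibly random, Parseval's formula gives
$$\sum_t(a'u_t)^2\le C\sum_la_l^2\eta_l. \tag{0.11}$$
By Eq.(0.9), Hölder's inequality and (i), it suffices to bound the sum over $t$ of the second moments of
$$u_t'\mathsf Ae,\qquad u_t'\mathsf Au_t,\qquad n^{-1}\mathbf 1'\mathsf Ae,\qquad n^{-1}\mathbf 1'\mathsf Au_t,\qquad n^{-2}\mathbf 1'\mathsf A\mathbf 1 .$$

For the first, Eq.(0.11) and (ii) give $C\sum_l\mathbb E\{\eta_l(\mathsf Ae)_l^2\}\le C$. Next, $u_t=n^{-1/2}\mathsf G_t\epsilon$ for a matrix $\mathsf G_t$ of bounded operator norm. So $u_t'\mathsf Au_t=n^{-1}\epsilon'\mathsf M\epsilon$ with $\|\mathsf M\|_F\le C$ and $|\operatorname{tr}\mathsf M|\le C\sqrt n$, and its second moment is $O(1/n)$. The last three also have second moments $O(1/n)$, because $|\mathsf A\mathbf 1|\le\sqrt n$.

(iv) This is Bartlett's decomposition. The remainder in the first formula is
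$$n^{-1/2}\sum_j\beta_je^{-ij\omega_l}\Big(\sum_{t=1-j}^{n-j}-\sum_{t=1}^n\Big)\sigma_t\epsilon_te^{-i\omega_lt}.$$
The $j$th bracket contains at most $2j$ independent terms and is $O_*(j^{1/2})$. The second formula follows by taking squared moduli. ∎

Define $T_j=n^{-1}+\sum_lp_{jl}\eta_l$. This is a strictly positive substitute for $\hat f^m_{(j)}/f_j$. The next lemma controls its reciprocal even when only a few ordinates carry appreciable weight.

**Lemma 0.5.** *For $1\le j\le N$, $1/T_j=O_*(1)$.*

**Proof.** Fix $d$, and let $\mathbf Z\in\mathbb R^{2d}$ collect the real and imaginary parts of $Z_l$ at $d$ distinct indices in $(0,n/2)$. Then $x'\mathbf Z=\sum_t\theta_t\epsilon_t$, where $\max_t|\theta_t|\le C|x|n^{-1/2}$ and $\sum_t\theta_t^2\ge\underline\sigma^2|x|^2/2$. Since $|\mathbb Ee^{i\theta\epsilon_t}|\le e^{-\theta^2/4}$ for small $\theta$,
$$|\mathbb Ee^{ix'\mathbf Z}|\le e^{-\underline\sigma^2|x|^2/8}\qquad\text{for }|x|\le\sqrt n/C .$$
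Esseen's (1966) concentration inequality states that
$$\mathbb P(|\mathbf Z|\le s)\le C_ds^{2d}\int_{|x|\le1/s}|\mathbb Ee^{ix'\mathbf Z}|\,dx .$$
The right side is at most $Cs^{2d}$ for $s\ge Cn^{-1/2}$. Hence $\mathbb P(n^{-1}+|\mathbf Z|^2\le y)\le Cy^d$ for all $y>0$, and
$$\mathbb E(n^{-1}+|\mathbf Z|^2)^{-q}\le C\qquad(0<q<d). \tag{0.12}$$

Suppose that $b\le1/(4d)$. The indices $l=j+h$ with $1\le h\le1/(4b)$ lie in $(0,n/2)$ and have $p_{jl}\ge b/C$. They contain at least $1/(8bd)$ disjoint blocks of size $d$. So $CT_j$ exceeds the average of $n^{-1}+|\mathbf Z|^2$ over these blocks. Convexity and Eq.(0.12) bound $\mathbb ET_j^{-q}$.

Suppose that $b>1/(4d)$. Of any two consecutive integers $h$, one satisfies $|\sin(\pi bh/2)|\ge\sin(\pi b/4)$. By Eq.(0.4), at least $d$ of the indices $j+1,\dots,j+2d$ have $p_{jl}\ge1/C$, and Eq.(0.12) applies directly. Since $d$ is arbitrary, the lemma follows. ∎

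**Lemma 0.6.** *If $n^{1/5}\le M\le n$, then*
$$\max_{m\le M}|\hat f_m(0)/f(0)-1-g_0|=O_p\{(M/n)^{1/2}\},$$
*where $|g_0|\le Cm^{-2}$. If $M_n=o(n)$, then $\mathrm{MSE}(m)=2V_m+B^2m^{-4}+o(\alpha)$ uniformly on $\mathcal M_n$.*

**Proof.** By Eq.(0.6) and Lemma 0.4,
$$\hat f_m(0)/f(0)-1=g_0+\sum_hw_he_h-w_0\eta_0+O_*(n^{-1/2}).$$
The sum is $O_*(n^{-1/2})$ at $m=1$. By Eq.(0.5), its increment from $m$ to $m+1$ is $O_*\{(nm)^{-1/2}\}$. Adding the absolute increments and using $w_0\le Cb$ proves the first claim. By Eqs.(0.7) and (0.8) and the symmetry of $w_h$, the sum has mean zero and variance $2V_m+O(b^2+n^{-1})$. Together with Lemma 0.3, this proves the second claim. ∎

Let $\psi(s,x)=\log s+x(1/s-1)$ and $S_j=\hat f^m_{(j)}/f_j=\sum_lp_{jl}\xi_l$. Then $\Delta(m)=N^{-1}\sum_{j=1}^N\psi(S_j,\xi_j)$. We compare this with
$$F(m)=\frac1N\sum_{j=1}^N\psi(T_j,\eta_j).$$

**Lemma 0.7.** *For every $0<c<1$, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that*
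$$\{\Delta(m)-F(m)\}1_{\Omega_n}=O_*\big(\sqrt{\alpha/N}\big), \tag{0.13}$$
$$F(m)=\frac12V_m-H_m+\frac1{2N}\sum_{j=1}^Ng_j^2+O_*\big(\alpha^{5/4}+\sqrt{\alpha/N}\big), \tag{0.14}$$
$$F(m)-\mathbb EF(m)=O_*(N^{-1/3}). \tag{0.15}$$

**Proof.** Sums over $j$ run from $1$ to $N$. Write $D_j=T_j-1=U_j+\bar D_j$, where $U_j=\sum_lp_{jl}e_l$ and $\bar D_j=\mathbb ED_j=g_j+O(b)$. By Lemma 0.4, $U_j=O_*(b^{1/2})$ and $D_j=O_*(\alpha^{1/2})$. Note that $1/n\le\sqrt{\alpha/N}$.

First consider Eq.(0.13). We have $S_j-T_j=O_*(n^{-1/2})$. By Lemma 0.5, the event $\Omega_n$ that $|S_j-T_j|\le T_j/2$ for all $j$ and $m$ has probability tending to one. On $\Omega_n$,
$$\begin{aligned}\psi(S_j,\xi_j)-\psi(T_j,\eta_j)&=(\xi_j-\eta_j)\frac{1-S_j}{S_j}+(S_j-T_j)\frac{D_j-e_j}{T_j^2}+O_*(n^{-1})\\&=-e_j\sum_lp_{jl}(\xi_l-\eta_l)+O_*\big(\sqrt{\alpha/n}\big).\end{aligned}$$
Average over $j$ and interchange the sums. By Lemma 0.4, the main term is
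$$O_*\Big\{n^{-1/2}N^{-1}\sum_l\Big(\sum_jp_{jl}^2\Big)^{1/2}\Big\}.$$
If $l$ is at distance $d(l)$ from $\{1,\dots,N\}$, Eq.(0.4) gives
$$\sum_jp_{jl}^2\le Cb^2\{1+bd(l)\}^{-4}\min(N,1/b).$$
Also $\sum_l\{1+bd(l)\}^{-2}\le C(N+1/b)$. The main term is therefore $O_*\{n^{-1/2}(b^{1/2}+N^{-1/2})\}$, which proves Eq.(0.13).

Next consider Eq.(0.14). Taylor's theorem and Lemma 0.5 give
$$F(m)=\frac1N\sum_j\big(-e_jD_j+\tfrac12D_j^2+e_jD_j^2\big)+O_*(\alpha^{3/2}). \tag{0.16}$$
For the cubic term, divide $\{1,\dots,N\}$ into consecutive blocks of length $L=\lceil b^{-1/2}\rceil$, the last possibly shorter. If $j'$ is the first index in the block of $j$, Eqs.(0.5) and (0.6) give $U_j-U_{j'}=O_*(b+n^{-1/2})$. For a block $J$, expanding the square and applying Lemma 0.4(ii) and Hölder's inequality gives
$$\sum_{j\in J}e_j(U_{j'}+\bar D_j)^2=O_*(\alpha|J|^{1/2}).$$
Thus
$$\frac1N\sum_je_jD_j^2=O_*\{\alpha(b^{1/4}+N^{-1/2})+\alpha^{1/2}(b+n^{-1/2})\},$$
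which is within the stated error.

Let $\mathsf P$ be the $n\times n$ matrix with entries $p_{jl}$ in rows $1,\dots,N$ and zeros elsewhere. Its row and column sums are bounded, so its operator norm is bounded. Also $\|\mathsf P\|_F^2\le CNb$. Extend the vector $\bar D$ by zeros. The other two terms in Eq.(0.16) add up to
$$\frac1Ne'\big(\tfrac12\mathsf P'\mathsf P-\mathsf P\big)e+\frac1N\bar D'(\mathsf P-\mathsf I)e+\frac{|\bar D|^2}{2N}.$$
By Lemma 0.4, this differs from its mean by $O_*(\sqrt{\alpha/N})$. The mean is
$$\frac1N\sum_j\big(\tfrac12\mathbb EU_j^2-\mathbb Ee_jU_j+\tfrac12g_j^2\big)+O(\alpha^{3/2}).$$
By Eqs.(0.6) and (0.8),
$$\mathbb Ee_jU_j=\sum_{h\ne0}w_h\rho_h+O\Big(n^{-1}+w_j\rho_j+w_{2j}\rho_{2j}+\sum_hw_h\rho_{2j-h}\Big),$$
$$\mathbb EU_j^2=\sum_{h,h'}w_hw_{h'}(\rho_{h-h'}+\rho_{2j-h-h'})+O\big(b^{3/2}+\sqrt{b/n}\big).$$
Each term on the right that depends on $j$ is $O(b)$, and its sum over $j$ is $O(1)$, because $\sum\rho_h\le C$. Its average is therefore $O\{\min(b,1/N)\}=O(\sqrt{b/N})$. Eq.(0.7) now gives Eq.(0.14).

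Finally consider Eq.(0.15). Resample $\epsilon_t$ as in Lemma 0.4. Along the segment joining its old and new values, each $Z_l$ moves by at most $C|\delta_t|n^{-1/2}$. Because of the term $n^{-1}$ in $T_j$, every intermediate value $T_j^\circ$ satisfies $T_j\le C(1+\delta_t^2)T_j^\circ$. Along the segment, the first and second derivatives of $\eta_l$ with respect to $\epsilon_t$ are $O_*(n^{-1/2})$ and $O(n^{-1})$. Taylor's theorem and Lemma 0.5 yield
$$F^{(t)}-F=\delta_t\sum_lF_l\,(u_t)_l+O_*(n^{-1}),\qquad F_l=\partial F/\partial\eta_l .$$
Here $F_l=O_*(a_l/N)$, where $a_l=1_{\{1\le l\le N\}}+\sum_jp_{jl}$ satisfies $\sum_la_l^2\le CN$. By Eq.(0.11),
$$\sum_t(F^{(t)}-F)^2\le C\max_t\delta_t^2\sum_lF_l^2\eta_l+O_*(n^{-1})=O_*(N^{-2/3}).$$
Now apply Eq.(0.9). ∎

**Corollary 0.8.** *If $4/5<c<1$ and $M_n=o(n)$, then*
$$\max_{m\in\mathcal M_n}\alpha^{-1}\Big|\Delta(m)-\tfrac12(V_m+B^2m^{-4})+H_m\Big|\to_p0 .$$

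**Proof.** We have $\sqrt{\alpha/N}\le C\alpha n^{-(c-4/5)/2}$ and $\max_{\mathcal M_n}\alpha\to0$. By Eq.(0.14) and Lemma 0.3, $\mathbb EF(m)=\frac12(V_m+B^2m^{-4})-H_m+o(\alpha)$ uniformly. Moreover $F-\mathbb EF=O_*(\alpha n^{-\varepsilon})$ for some $\varepsilon>0$. This follows from Eq.(0.14) when $\alpha\le N^{-1/4}$, and from Eq.(0.15) otherwise. Combine this with Eq.(0.13) and take the maximum over $m$. ∎

For constant variance $H_m=0$. The limit found by Hsieh and Hurvich for the expectation of one term then holds in probability for the whole of $n^{4/5}\Delta$.

It remains to treat truncation points proportional to $n$. Assume that the variances have profile $v$, with Fourier coefficients $\hat v_h=\int_0^1v(u)e^{-2\pi ihu}du$. Let $(\zeta_h)_{h\in\mathbb Z}$ be a centered complex Gaussian sequence with $\mathbb E\zeta_h\bar\zeta_l=\hat v_{h-l}$ and $\mathbb E\zeta_h\zeta_l=0$. Define $\Phi(0)=0$ and, for real $0<b\le1$,
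$$S=\sum_{h\ne0}bW(bh)|\zeta_h|^2,\qquad \Phi(b)=\mathbb E\,\psi(S,|\zeta_0|^2).$$

**Lemma 0.9.** *The function $\Phi$ is continuous on $[0,1]$, and Eq.(0.2) holds for every $0<c<1$. Also $\sup_b\mathbb ES^{-q}<\infty$ for every $q>0$.*

**Proof.** We claim that $\mathbb EF(m)\to\Phi(b)$ along any sequence with $n\to\infty$, $m\ge\ell_n$ and $m/n\to b$. For $b=0$ this follows from Eq.(0.14).

Let $b>0$, and let $j\to\infty$ with $j\le N$. We have $|\phi_h-\hat v_h|\le\|v_n-v\|_1+C|h|/n$ for $-n/2\le h\le n/2$. Hence, for fixed $h$, $\phi_h\to\hat v_h$, and $\phi_{2j+h}\to0$ by the Riemann–Lebesgue lemma. By Lindeberg's theorem, the finite-dimensional distributions of $(Z_{j+h})_h$ converge to those of $(\zeta_h)_h$.

For $h\ne0$ we have $p_{j,j+h}\to bW(bh)$ and $p_{j,j+h}\le C_b|h|^{-4}$. Thus $(T_j,\eta_j)\Rightarrow(S,|\zeta_0|^2)$. Lemma 0.5 gives the bound on $\mathbb ES^{-q}$ and the uniform integrability of $\psi(T_j,\eta_j)$. So $\mathbb E\psi(T_j,\eta_j)\to\Phi(b)$, and averaging over $j$ proves the claim.

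Convergence along all such sequences implies that $\Phi$ is continuous and that $\max_{\ell_n\le m\le n}|\mathbb EF(m)-\Phi(m/n)|\to0$. Eqs.(0.13) and (0.15) then give Eq.(0.2). ∎

**Lemma 0.10.** *As $b\downarrow0$, $\Phi(b)=\lambda b/2+o(b)$. If $\lambda=0$, then $\liminf_{b\downarrow0}\Phi(b)/b^2>0$.*

**Proof.** Let $b\le1/2$, $a=\kappa_1b$, $D=S-1$ and $e=|\zeta_0|^2-1$. Let $\mathsf T$ be the diagonal operator with entries $bW(bh)1_{\{h\ne0\}}$. Then $0\le\mathsf T\le a\mathsf I$ and $\operatorname{tr}\mathsf T=1-a$, so $\mathbb ED=-a$. The covariance operator $\mathsf V=(\hat v_{h-l})$ is multiplication by $v$ in the Fourier basis.

Let $\chi_p$ be the $p$th cumulant of $S$, and let $d_p$ be the joint cumulant of $e$ and $p$ copies of $S$. Wick's formula gives
$$\chi_p=(p-1)!\operatorname{tr}(\mathsf{TV})^p=O(b^{p-1}),\qquad d_p=p!\,[\mathsf V(\mathsf{TV})^p]_{00}=O(b^p).$$
In particular $\|D\|_q=O(b^{1/2})$ for every $q$. By Taylor's theorem and Lemma 0.9,
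$$\begin{aligned}\Phi(b)&=\mathbb E\big\{\tfrac12D^2-\tfrac23D^3+\tfrac34D^4+e(-D+D^2-D^3+D^4)\big\}+O(b^{5/2})\\&=\tfrac12(\chi_2+a^2)-d_1-\tfrac23\chi_3+2a\chi_2+\tfrac94\chi_2^2+d_2-2ad_1-3d_1\chi_2+O(b^{5/2}).\end{aligned}\tag{0.17}$$

The function $A(x)=\sum_h|\hat v_h|^2e^{2\pi ihx}$ is continuous, has integral one over $[-\frac12,\frac12]$, and satisfies $A\le A(0)=R$. On this interval the entries of $\mathsf T$ are the Fourier coefficients of $k(x/b)-a$. Therefore
$$d_1=\int_{-1/2}^{1/2}\{k(x/b)-a\}A(x)\,dx,\qquad\chi_2=\int_{-1/2}^{1/2}\{k(x/b)-a\}^2A(x)\,dx,$$
and
$$\tfrac12(\chi_2+a^2)-d_1=\frac{\lambda b}2-ad_1+\int\big(k-\tfrac12k^2\big)(x/b)\,\{R-A(x)\}\,dx. \tag{0.18}$$
The last integral is nonnegative and $o(b)$. This proves the first claim.

Now let $\lambda=0$, and put $\theta=R-1=151/269$ and $R_3=\int v^3$. Then $d_1\sim\theta a$ and $\chi_2\sim R\kappa b=2\theta a$. Since $\mathsf Tv/a\to v-1$ in $L^2$,
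$$d_2/a^2\to2\int v(v-1)^2=2(R_3-1-2\theta).$$

To bound $\chi_3$ we use two inequalities. The first, due to Lieb and Thirring (1976), is $\operatorname{tr}(\mathsf{TV})^3\le\operatorname{tr}(\mathsf T^3\mathsf V^3)$ for positive operators. The second, due to Ball (1986), is $\int_{\mathbb R}|\sin x/x|^pdx\le\pi\sqrt{2/p}$ for $p\ge2$, which we apply with $p=12$. The diagonal entries of $\mathsf V^3$ all equal $R_3$, so
$$\tfrac23\chi_3\le\tfrac43R_3\,b^2\int W^3+o(b^2)\le\frac2{\sqrt6}R_3a^2+o(b^2).$$

Substitute these estimates and Eq.(0.18) into Eq.(0.17). The Cauchy–Schwarz inequality gives $R_3\ge R^2=(1+\theta)^2$, and so
$$\liminf_{b\downarrow0}\frac{\Phi(b)}{a^2}\ge3\theta^2-3\theta-2+\Big(2-\frac2{\sqrt6}\Big)R_3\ge-2.739+2.885>0 .$$
∎
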